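\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathsf{bp}}
\newcommand{\poly}{\operatorname{poly}}

\title{Almost Stable Matching Without Bipartiteness:\\
A Tight Bound on Blocking Pairs and a Constant-Round Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable roommates instance need not have a stable matching. We determine
how far from stability it can be. Every instance $G=(V,E)$ with $n$ agents
has a matching with at most $n\log_2 n$ blocking pairs, such a matching can be
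found in polynomial time, and some instances force $\Omega(n\log n)$ blocking
pairs. For average degree $\bar d\ge1$, the upper bound is
$n(1+\log_2\bar d)$. Hence an average degree of order
$\eps^{-1}\log(1/\eps)$ guarantees a matching with at most $\eps|E|$ blocking
pairs, and this order is best possible.

We also give a local algorithm. For every fixed $0<\eps\le1/2$, it runs in
$O(1)$ $\congest$ rounds on arbitrary graphs, uses $\log_2(1/\eps)+O(1)$ shared
random bits in addition to private randomness, and leaves
$\eps|E|+O(n\log(1/\eps))$ blocking pairs in expectation. The additive term is
optimal even for centralized algorithms. The number of rounds is independent of
$n$ and of the degrees, but our bound on it grows very quickly with $1/\eps$.
Earlier constant-round algorithms require a bipartite graph.

The main technical idea is a proposal process with blossoms, in which only one
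agent of a blossom may lower its standards, and this role is inherited from the
largest part of the blossom.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In the \emph{stable roommates} problem of Gale and Shapley~\cite{GS62}, we are
given a simple graph $G=(V,E)$ on $n$ vertices, each of which strictly ranks
its neighbors and regards being unmatched as worst. An edge is a
\emph{blocking pair} of a matching $M$ if each endpoint would rather have that
edge than what it gets in $M$. We write $\bp(M)$ for the number of blocking
pairs, and call $M$ \emph{stable} if $\bp(M)=0$.

Bipartite instances always have a stable matching~\cite{GS62}. General
instances do not: in a triangle where every agent ranks its clockwise neighbor
first, every matching is blocked. Irving~\cite{Irv85} showed how to decide
existence in polynomial time, and Tan~\cite{Tan91} showed that certain odd
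cycles are the only obstruction. The obstruction is common. Chin and
Michelen~\cite{CM26} recently proved that a large random instance typically has
no stable matching.

\paragraph{Almost stable matching.}
A matching is \emph{$(1-\eps)$-stable} if
$\bp(M)\le\eps|E|$~\cite{EH08,OR15}. On bipartite graphs, this relaxation turns
a global problem into a local one. For fixed $\eps$, constant-round distributed
algorithms were given by Flor\'een, Kaski, Polishchuk, and
Suomela~\cite{FKPS10} for bounded degrees, and by Ostrovsky and
Rosenbaum~\cite{OR15} for almost-regular graphs. Chang and
Chatterjee~\cite{CC26} removed all degree assumptions. With $O(\log(1/\eps))$
shared random bits, they achieve $\E[\bp(M)]\le\eps|E|$ in
$O(\eps^{-4}\log(1/\eps))$ rounds on every bipartite graph.

All of these algorithms have one side propose and the other side reject.
Flor\'een et al.\ consider the roommates problem briefly, and observe that the
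triangle rules out their guarantee there. Indeed, $n/3$ disjoint triangles
force $n/3=|E|/3$ blocking pairs. That example is very sparse, however, and it
says nothing about agents with long preference lists.

For long lists, even existence is unclear. Abraham, Bir\'o, and
Manlove~\cite{ABM05} bound the minimum number of blocking pairs in terms of
Tan's odd cycles. Giving up on one agent of each odd cycle leaves only blocking
pairs that involve these agents, but there may be $n/3$ of them, each of degree
$n-1$. We are not aware of any earlier $o(n^2)$ bound that holds for all
instances. We therefore ask:

\begin{center}
\emph{How many blocking pairs can a non-bipartite instance force,\\
and can almost stable matchings still be found in constant rounds?}
\end{center}

\subsection{New Results}

The answer to the first question is $\Theta(n\log n)$. Throughout, $\log$
denotes the logarithm to base two.

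\begin{restatable}[Few blocking pairs in every graph]{theorem}{mainexist}
\label{thm:exist}
There is a deterministic polynomial-time algorithm that, given a roommates
instance $G=(V,E)$ on $n$ vertices and a number $s\ge1$, outputs a matching $M$
with
\[
 \bp(M)\le n\log s+\frac{2|E|}{s}.
\]
For $s=n$, the output satisfies $\bp(M)\le n\log n$, and each blocking pair can
be assigned to one of its endpoints so that no vertex receives more than
$\log n$ pairs.
\end{restatable}

If the average degree $\bar d=2|E|/n$ is at least one, then $s=\bar d$ gives
$\bp(M)\le n(1+\log\bar d)$. The fraction of edges that block is then
$O(\log\bar d/\bar d)$ as $\bar d$ grows, whatever the graph and the
preferences are. The logarithm cannot be removed.

\begin{restatable}[Lower bound]{theorem}{mainlower}
\label{thm:lower}
For every $h\ge1$, there is a roommates instance on the complete graph with
$n=3^h$ vertices in which every matching has at least $nh/400-n/6$ blocking
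pairs.
\end{restatable}

Disjoint copies of this instance give arbitrarily large $d$-regular instances,
with $d=3^h-1$, that force $\Omega(n\log d)$ blocking pairs when $h$ is large.
The two theorems thus determine how dense a graph must be for almost stable
matchings to be guaranteed. As $\eps\to0$, the least $d$ such that every
instance of average degree at least $d$ has a $(1-\eps)$-stable matching is
\[
 \Theta\left(\frac{\log(1/\eps)}{\eps}\right).
\]

Our third result reaches this threshold, up to a constant factor, with a local
algorithm.

\begin{restatable}[Constant rounds on arbitrary graphs]{theorem}{mainlocal}
\label{thm:local}
For every $0<\eps\le1/2$, there is a randomized $\congest$ algorithm with
$\log(1/\eps)+O(1)$ shared random bits whose number of rounds depends only on
$\eps$, and which on every roommates instance outputs a matching $M$ with
\[
 \E[\bp(M)]\le\eps|E|+O(n\log(1/\eps)).
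\]
\end{restatable}

In particular, the guarantee $\E[\bp(M)]\le\eps|E|$ of Chang and
Chatterjee~\cite{CC26} can be achieved in constant rounds on all graphs of
average degree at least $C\eps^{-1}\log(1/\eps)$, for an absolute constant $C$.
The additive term in \Cref{thm:local} is optimal for small $\eps$. Take copies
of the instance of \Cref{thm:lower} with the largest $h$ such that
$3^h\le1/\eps$. Then $\eps|E|\le n/2$, while every matching has
$\Omega(n\log(1/\eps))$ blocking pairs.

The dependence of the round complexity on $\eps$ is poor. Our proof gives a
bound that is triply exponential in $\poly(1/\eps)$, so on bipartite graphs the
algorithm of~\cite{CC26} remains far faster.

\subsection{Additional Related Work}

Minimizing the number of blocking pairs of a given roommates instance is
NP-hard to approximate within $n^{1/2-\delta}$ for every
$\delta>0$~\cite{ABM05}. \Cref{thm:exist} is an absolute bound and does not
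conflict with this. Glitzner and Manlove~\cite{GM26} study the largest number
of blocking pairs containing any one agent. That objective counts a pair at
both endpoints, whereas the assignment in \Cref{thm:exist} counts it at one.

Another response to non-existence is to change the instance. Tan~\cite{Tan90}
removes one agent from each odd cycle to obtain a stable matching of the rest,
and Glitzner~\cite{Gli26} studies near-feasible stable matchings, in which
capacities are modified. Tan and Hsueh~\cite{TH95} find the odd cycles by
inserting agents one at a time and following a sequence of proposals.

Our proofs use several known ideas. Alternating trees and blossoms are due to
Edmonds~\cite{Edm65a}. Keeping blossoms between augmentations, and expanding
one only when its ``price'' has returned to zero, follows his weighted matching
algorithm~\cite{Edm65b}. Our count of leaders is the usual heavy-path
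argument~\cite{ST83}. In the distributed algorithm, preference quantiles come
from~\cite{OR15}, and the charging of a low-degree vertex to a neighbor of much
larger degree adapts the degree guard of~\cite{CC26}. We cut the degree scale
by shifting, in the manner of Baker~\cite{Bak94}. Repeated local augmentation
in bounded-degree graphs was used for maximum matching by Nguyen and
Onak~\cite{NO08}.

\subsection{Roadmap}
\Cref{sec:prelim} fixes notation, and \Cref{sec:overview} explains the ideas.
\Cref{sec:blossom} presents the proposal process and proves \Cref{thm:exist}.
\Cref{sec:local} proves \Cref{thm:local}. \Cref{sec:conclusions} lists open
questions, and \Cref{sec:lower} proves \Cref{thm:lower}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Roommates notation.}
We write $d(v)$ for the degree of $v$ and $d(X)=\sum_{v\in X}d(v)$. Preferences
are viewed as rankings of incident edges: $r_v(e)\in\{1,\dots,d(v)\}$ is the
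position of $e$ in the list of $v$, with $1$ the best. A subgraph inherits the
order of every list.

\paragraph{Distributed model.}
In the $\congest$ model~\cite{Pel00}, the vertices of $G$ are processors with
distinct $O(\log n)$-bit identifiers. In each synchronous round, $O(\log n)$
bits can cross each edge in each direction. A vertex starts with its own list,
the parameter $\eps$, and private random bits. Shared random bits are uniform
bits that all vertices can read from the start.

\paragraph{Almost-maximal matching.}
An edge is \emph{residual} for a matching if both of its endpoints are
uncovered. The following is the only result that we use without proof.

\begin{lemma}[{\cite[Lemma~4.1]{CC26}}]
\label{lem:amm}
Let $0<\rho\le1/2$. On a bipartite graph with $m$ edges and known sides, one can
compute, in $O(\log(1/\rho))$ $\congest$ rounds with private randomness, a
matching whose expected number of residual edges is at most $\rho m$.
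\end{lemma}

\section{Technical Overview}
\label{sec:overview}

\subsection{Proposals and Odd Cycles}

Give every vertex a pointer into its list, marking the worst edge that it
currently accepts. Suppose that we match along mutually accepted edges and
cover every vertex that has not run off the end of its list. A blocking pair
must then lie strictly above the pointers of both endpoints. We call such an
edge \emph{risky}. The task is to move the pointers until such a matching
exists, while creating few risky edges.

On a bipartite graph, no risky edge is needed: proposers move down their lists,
and receivers move up. In a general graph, this process can get stuck at an odd
cycle of accepted edges. One member of the cycle has to look elsewhere. When it
does, it may displace another agent, which may create a new odd cycle or
destroy an old one. Paying separately for each cycle that ever appears gives no
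useful bound.

\subsection{Our Algorithm}

\paragraph{Leaders.}
We contract an odd cycle into a blossom and let a single member, the
\emph{leader}, continue down its list. The leader skips the members of its own
blossom, and these skipped edges are the only ones that ever become risky. A
new blossom inherits the leader of its largest part. Whenever the blossom
around a vertex $u$ gets a different leader, its size at least doubles. So at
most $\log n$ leaders have skipped $u$.

\paragraph{Undoing a blossom.}
This count concerns the current blossoms, so a blossom must not leave risky
edges behind when it disappears. If a blossom is in demand, its leader moves
back up its list. We expand the blossom only after the pointer has returned to
the position it had when the blossom was formed. By then, the edges skipped on
behalf of this blossom are no longer risky.

\paragraph{Termination.}
An agent can be a proposer at one time and a receiver at another, so pointers
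move in both directions. We organize the process in alternating trees, where
even nodes propose and odd nodes receive. When an odd node rejects a tree edge,
part of the tree could fall off and later return with the roles reversed.
\Cref{lem:rebuild} shows that some rejection can always be made without losing
any node. Hence a proposer stays a proposer until its tree is finished, and
there is only a linear number of steps between two augmentations.

\paragraph{Locality.}
Every tree always has a step available, and a small tree can take a
non-augmenting step by looking only at its surroundings. On a bounded-degree
graph with linearly many trees, parallel steps therefore lead to linearly many
augmentations in constant time. For general degrees, the shared bits split the
degree scale into well-separated bands. A vertex can afford to reserve a few
private fallback partners in lower bands, which makes the bands independent.
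Within a band, edge sampling reduces the degree to a constant.

\section{Few Blocking Pairs in Every Graph}
\label{sec:blossom}

In this section, we prove \Cref{thm:exist}. Fix $s\ge1$.

\subsection{The Algorithm}
\label{sec:algorithm}

The algorithm maintains a \emph{configuration}, which consists of pointers,
blossoms, and trees satisfying the invariants (I1)--(I3) below.

\paragraph{Pointers.}
Each vertex has a pointer $\pi(v)\in\{1,\dots,d(v)+1\}$. It is \emph{exhausted}
if $\pi(v)=d(v)+1$. An edge $e=uv$ is \emph{open} if $r_u(e)\le\pi(u)$ and
$r_v(e)\le\pi(v)$. It is \emph{risky} if both inequalities are strict.

\paragraph{Blossoms.}
We keep a laminar family of vertex sets that contains all singletons. Its other
members are called \emph{blossoms}. A blossom $B$ is partitioned by its
\emph{children}, the maximal members properly contained in it. There is an odd
number of children, at least three. They are arranged in a cycle, and each two
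consecutive children are joined by a designated \emph{cycle edge} of $B$.

Every member has a \emph{leader}. We set $\ell(\{v\})=v$, and $\ell(B)$ is the
leader of a child of $B$ with the most vertices. Thus, if $v=\ell(B)$, then $v$
leads every member that contains $v$ and is contained in $B$. Each blossom also
has a \emph{mark} $\mu(B)\ge1$, which records the pointer of its leader when it
was formed.

\begin{itemize}
\item[(I1)] All cycle edges are open. If a blossom $B$ has leader $v$, then
$\mu(B)\le\pi(v)$, every cycle edge $e$ of $B$ at $v$ has $r_v(e)\le\mu(B)$,
and $\mu(B')\le\mu(B)$ for every blossom $B'\subseteq B$ with leader $v$.
\item[(I2)] Every risky edge $e$ has a \emph{witness}: a blossom $B$ with
$|B|\le s$ that contains both endpoints of $e$, such that $\ell(B)$ is an
endpoint of $e$ and $r_{\ell(B)}(e)\ge\mu(B)$.
\end{itemize}

The maximal members of the family are called \emph{nodes}. We regard an edge of
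$G$ between different nodes as an edge joining these nodes, and we keep
parallel edges distinct. A node is \emph{settled} if its leader is exhausted or
it has more than $s$ vertices. If the leader $v$ is not exhausted, the
\emph{pointer edge} of the node is the edge $e$ with $r_v(e)=\pi(v)$.

\paragraph{Trees.}
Each node is labeled \emph{even}, \emph{odd}, or \emph{idle}. A vertex has the
label of its node.

\begin{itemize}
\item[(I3)] The even and odd nodes are partitioned into trees. Every tree edge
is open and joins an even node to an odd node, and every odd node has exactly
two tree edges. There is a matching $N$ of open edges between idle nodes that
covers every unsettled idle node.
\end{itemize}

A matching on the nodes of a tree $T$ \emph{misses} a node $K$ if it covers all
nodes of $T$ except $K$. For every even node $K$ of $T$, some matching of tree
edges misses $K$: root $T$ at $K$, and match each odd node to the node below
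it.

Initially all pointers are $1$, there are no blossoms, and each vertex is an
even node forming a tree by itself. No edge is risky, so the invariants hold.

\paragraph{Steps.}
A \emph{step} of a tree $T$ applies the first applicable rule in the following
list. Choices within a rule are made in any fixed way.

\begin{enumerate}
\item \textbf{Retire.} If an even node $K$ of $T$ is settled, add to $N$ a
matching of $T$ that misses $K$, and make all nodes of $T$ idle.

\item \textbf{Extend.} Suppose that an even node $K$ of $T$ has leader $v$ and
pointer edge $f=vu$, where $u\in K$ or $r_u(f)\ge\pi(u)$. Increase $\pi(v)$ by
one.
\end{enumerate}

If neither rule applies, then the pointer edge $f_K$ of each even node $K$ of
$T$ ends at a vertex $u$ in another node, and
\begin{equation}
\label{eq:target}
 r_u(f_K)<\pi(u).
\end{equation}
In particular, $f_K$ is open. We call the node containing $u$ the \emph{target}
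of $K$. In the remaining rules, $K$ ranges over the even nodes of $T$, and $A$
is the target of $K$.

\begin{enumerate}
\setcounter{enumi}{2}
\item \textbf{Augment.} Suppose that $A$ is idle and not covered by $N$, or that
$A$ is an even node of another tree $T'$. Add to $N$ the edge $f_K$, a matching
of $T$ that misses $K$, and, in the second case, a matching of $T'$ that misses
$A$. Make all nodes of these trees idle.

\item \textbf{Grow.} If $A$ is idle and an edge $g\in N$ joins it to $K'$, remove
$g$ from $N$ and add $f_K$ and $g$ to $T$. Label $A$ odd and $K'$ even.

\item \textbf{Contract.} If $A$ is an even node of $T$, then $f_K$ and the tree
path from $K$ to $A$ form an odd cycle. Make it a blossom $B$, set
$\mu(B)=\pi(\ell(B))$, and contract the path to the even node $B$.

\item \textbf{Expand.} Suppose that $A$ is an odd blossom with
$\pi(\ell(A))=\mu(A)$. Remove $A$ from the laminar family. Its two tree edges
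end in two children, possibly equal, and one arc of the cycle between these
children has an even number of edges. Replace $A$ in its tree by this arc,
labeled odd, even, \dots, odd. Make the other children idle, and match them in
consecutive pairs by adding cycle edges to $N$.

\item \textbf{Trim.} If $A$ is odd and has no pointer edge, or its pointer edge
is not a tree edge, decrease $\pi(\ell(A))$ by one.

\item \textbf{Transfer.} If $A$ is an odd node of another tree, remove its
pointer edge from the set of tree edges and add $f_K$. Then decrease
$\pi(\ell(A))$ by one.

\item \textbf{Rebuild.} Otherwise, use \Cref{lem:rebuild} to replace the edges of
$T$ so that the pointer edge of some target $A$ is no longer a tree edge. Then
decrease $\pi(\ell(A))$ by one.
\end{enumerate}

Retire and Augment are \emph{finishing} steps, and the trees that they remove
are said to finish. All other steps are \emph{ordinary}. The sequential
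algorithm takes steps of arbitrary trees until no tree is left.

\subsection{Analysis of the Algorithm}

We begin by showing that the last rule is well defined, so that every tree
always has a step.

\begin{lemma}[Rejection without losing a node]
\label{lem:rebuild}
Suppose that none of the first eight rules applies to $T$. Then there are a
target $A$ and a tree on the nodes of $T$, with the same labels and satisfying
the conditions of \textup{(I3)}, that does not use the pointer edge of $A$.
\end{lemma}

\begin{proof}
The target of each even node of $T$ is an odd node of $T$ whose pointer edge is
a tree edge. Following pointer edges, we therefore find a cycle
$K_1,A_1,\dots,K_t,A_t$ of distinct nodes, with $t\ge1$. Here the pointer edge
$f_i$ of the even node $K_i$ leads to $A_i$, the pointer edge $g_i$ of $A_i$
leads to $K_{i+1}$, and $K_{t+1}=K_1$. By \eqref{eq:target}, $f_i\ne g_i$.

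Let $\Gamma$ be the bipartite multigraph of all open edges between the even and
odd nodes of $T$. We claim that, for some $i$, a matching of $\Gamma$ misses
$K_i$ and avoids $g_i$.

Suppose not, and let $N_1$ miss $K_1$. It contains $g_1$, which covers $K_2$, so
$t\ge2$. For $i<t$, if $N_i$ misses $K_i$, then it contains $g_i$, and
$N_{i+1}=N_i-g_i+f_i$ is a matching that misses $K_{i+1}$. The matching $N_t$
contains $f_1$ by construction and $g_t$ by assumption. These edges are
distinct and both cover $K_1$, a contradiction.

Fix $i$ and a matching $N'$ as in the claim. Direct the edges of $N'$ from odd
to even, and all other edges of $\Gamma$ from even to odd. Every even node
$K\neq K_i$ is reachable from $K_i$, since the symmetric difference of $N'$ and
a matching that misses $K$ contains an alternating path from $K_i$ to $K$. This
path passes through the $N'$-partner of $K$, so every odd node is reachable as
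well.

The edge $g_i$ is directed into $A_i$, and $f_i$ is directed from $K_i$ into
$A_i$. Hence all nodes remain reachable from $K_i$ when $g_i$ is deleted. Take
a search tree from $K_i$ in the remaining digraph. Each odd node has one
entering edge in this tree. Its only leaving edge is its edge of $N'$, which is
in the tree because no other edge enters its partner. Thus every odd node has
exactly two tree edges.
\end{proof}

\begin{lemma}[Invariants]
\label{lem:invariants}
Every step preserves \textup{(I1)--(I3)}. A finishing step decreases the number
of trees. An ordinary step preserves the number of trees, and every even vertex
remains even.
\end{lemma}

\begin{proof}
Retire, Augment, and Grow change neither pointers nor blossoms. They preserve
(I3), since the only node that can become idle and uncovered is the settled
node in Retire.

Extend keeps all open edges open and preserves (I1). The only edge that can
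become risky is $f$, and this requires $r_u(f)<\pi(u)$. In that case $u\in K$,
so $K$ is a blossom. We have $|K|\le s$ because Retire did not apply, and
$r_v(f)\ge\mu(K)$ by (I1). Hence $K$ is a witness for $f$.

In Contract, the new cycle edges are open, and the choice of $\mu(B)$ gives
(I1). Each odd node on the contracted path has both tree edges on that path,
and all other odd nodes keep their two edges. This gives (I3).

In Expand, an edge $e$ at $\ell(A)$ with
$r_{\ell(A)}(e)\ge\mu(A)=\pi(\ell(A))$ is not risky. So $A$ is not the witness
of any risky edge, and (I2) survives its removal. The children outside the
chosen arc are consecutive on the cycle and even in number. Since cycle edges
are open, (I3) holds.

In Transfer, removing the pointer edge of $A$ splits the other tree into two
parts. The part without $A$ is a valid tree. In the other part, $A$ has only one
tree edge, and $f_K$ supplies the second by joining this part to $T$. So there
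are again two valid trees. In Rebuild, the new tree is valid by
\Cref{lem:rebuild}.

It remains to check the decrease of $\pi(v)$, where $v=\ell(A)$, in the last
three rules. It creates no risky edge, and only the pointer edge of $A$ can
cease to be open. At this moment that edge is neither a tree edge nor in $N$.
If $A$ is a singleton, it has two open edges, so $\pi(v)\ge2$, and it has no
cycle edge. If $A$ is a blossom, then $\pi(v)>\mu(A)$ because Expand did not
apply. All blossoms containing $v$ are led by $v$ and have marks at most
$\mu(A)$. Hence the pointer edge is not a cycle edge, and (I1) is preserved.

The claims about labels and the number of trees can be read off the rules.
\end{proof}

Consider a sequence of steps starting from any configuration. We divide the
history of a vertex into \emph{periods}, starting a new period whenever a tree
containing the vertex finishes.

\begin{lemma}[Number of steps]
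\label{lem:steps}
If each vertex $v$ has $p(v)$ periods, the number of ordinary steps is at most
$n+\sum_{v}p(v)(2d(v)+2)$.
\end{lemma}

\begin{proof}
Within a period, a vertex that becomes even stays even. Its pointer decreases
only while it is odd and increases only while it is even. So the pointer of $v$
moves at most $2d(v)$ times per period. This bounds the Extend, Trim, Transfer,
and Rebuild steps.

Each Grow or Contract step makes at least one more vertex even, so there are at
most $\sum_vp(v)$ of them. Each Expand step removes a blossom that was either
present at the start or created by Contract. There are at most $n$ blossoms at
the start.
\end{proof}

The next lemma is the only place where the choice of leaders matters.

\begin{lemma}[Risky edges]
\label{lem:risky}
In every configuration, the risky edges can be assigned to endpoints so that
each vertex receives at most $\log s$ of them.
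\end{lemma}

\begin{proof}
Choose a witness $B$ for each risky edge, and assign the edge to its endpoint
other than $\ell(B)$. Fix $u$, and let
$\{u\}=B_0\subset B_1\subset\dots\subset B_t$ be the members of the laminar
family that contain $u$ and have size at most $s$. The edges assigned to $u$
join it to distinct vertices of $\{\ell(B_1),\dots,\ell(B_t)\}\setminus\{u\}$.
If $\ell(B_{i+1})\ne\ell(B_i)$, then $B_{i+1}$ has another child at least as
large as $B_i$, so $|B_{i+1}|\ge2|B_i|$. This happens at most $\log s$ times.
\end{proof}

We now turn a configuration into a matching. For use in \Cref{sec:local}, we
allow unfinished trees and general weights.

\begin{lemma}[Extracting a matching]
\label{lem:extract}
Given a configuration with $\kappa$ trees and weights $\omega\colon V\to
\mathbb R_{\ge0}$, one can find a matching $M$ of $G$ and sets $U_1,U_2\subseteq
V$ such that $\omega(U_1)\le\omega(V)/s$, $|U_2|\le\kappa$, and every blocking
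pair of $M$ with no endpoint in $U_1\cup U_2$ is risky. If $s\ge n$, then
$U_1=\varnothing$.
\end{lemma}

\begin{proof}
For every member $B$ of the laminar family and every $x\in B$, the cycle edges
inside $B$ contain a perfect matching of $B\setminus\{x\}$. Indeed, pair the
children not containing $x$ by cycle edges, and apply induction inside every
child.

Add to $N$, for each tree, a matching that misses one even node. Now choose one
vertex $x_B$ in each node $B$. If $B$ is covered, let $x_B$ be the endpoint of
the covering edge. If $B$ is uncovered and $|B|>s$, let $x_B$ be a vertex of
minimum weight in $B$, and put it in $U_1$. For every other uncovered node, let
$x_B=\ell(B)$, and put it in $U_2$ unless it is exhausted. Adding a perfect
matching of each $B\setminus\{x_B\}$ gives $M$.

A vertex $x_B\in U_1$ has weight at most $\omega(B)/s$. A vertex of $U_2$ lies
in an uncovered unsettled node, which by (I3) is the missed node of a tree.
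This proves the bounds on $U_1$ and $U_2$.

A vertex $v\notin U_1\cup U_2$ is exhausted or is matched by an open edge. In
both cases, every edge $e$ that it prefers to its outcome has $r_v(e)<\pi(v)$.
A blocking pair of two such vertices is therefore risky.
\end{proof}

\mainexist*

\begin{proof}
There are at most $n$ finishing steps, so every vertex has at most $n+1$
periods. By \Cref{lem:steps}, no tree is left after $O(n(n+|E|))$ steps. Each
step takes polynomial time; for Rebuild, the matching $N'$ can be found by one
bipartite matching computation for each $i$.

Apply \Cref{lem:extract} with $\kappa=0$ and $\omega=d$. At most $2|E|/s$ edges
meet $U_1$, and by \Cref{lem:risky} at most $n\log s$ edges are risky. For
$s=n$, all blocking pairs are risky, and \Cref{lem:risky} gives the assignment.
\end{proof}

\section{Constant Rounds With Shared Randomness}
\label{sec:local}

In this section, we prove \Cref{thm:local}. We first run the process of
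\Cref{sec:blossom} in parallel on graphs of bounded degree, and then reduce the
general case to that one.

\subsection{Bounded Degrees}

\begin{lemma}[Parallel proposal process]
\label{lem:bounded}
Let $\Delta\ge2$, $s\ge1$, and $0<\gamma<1$. There is a $\congest$ algorithm
with private randomness, whose number of rounds depends only on $\Delta$ and
$\gamma$, with the following guarantee. On an $n$-vertex instance of maximum
degree at most $\Delta$, with nonnegative vertex weights $\omega$ that each fit
in a message, it outputs a matching $M$ and sets $U_1,U_2$ such that
\[
 \omega(U_1)\le\omega(V)/s,\qquad \E[|U_2|]\le\gamma n,
\]
and at most $n\log s$ blocking pairs of $M$ avoid $U_1\cup U_2$. The algorithm
does not need to know $n$.
\end{lemma}

\begin{proof}
Set
\[
 \sigma=\left\lceil\frac3\gamma\right\rceil,\qquad
 a=4\Delta^{10\sigma+1},\qquad
 L=\left\lceil\frac{6a(2\Delta+3)}{\gamma}\right\rceil,\qquad
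 D=5\sigma L,\qquad
 a'=4\Delta^{3D+1}.
\]
A tree is \emph{small} if its nodes contain at most $\sigma$ vertices in total.
At most $\gamma n/3$ trees are not small. Only small trees will take steps, so
every node has at most $\sigma$ vertices. Distances below are measured in the
input graph, in which the vertex set of every node and every tree is connected.
Each vertex stores its pointer, its label, the blossom structure of its node,
and which of its edges are tree edges or belong to $N$.

\paragraph{Schedule.}
Start from the initial configuration, and run $a'$ phases of $L$ iterations
each. In an iteration, each vertex independently becomes a \emph{minor
candidate} with probability $1/a$ and, independently, a \emph{major candidate}
with probability $1/a'$. A major candidate is selected if there is no other
major candidate within distance $3D$. A minor candidate is selected if there is
no other minor candidate within distance $10\sigma$ and no major candidate
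within distance $3D$. A ball of radius $r$ has at most $\Delta^{r+1}$ vertices.
Thus each vertex is a selected minor candidate with probability at least
$1/(2a)$, and a selected major candidate with probability at least $1/(2a')$.

A selected vertex that lies in a small tree determines the next step of this
tree. A minor candidate executes the step if it is ordinary, and a major
candidate executes it if it is finishing. At the end of a phase, every tree is
\emph{reset}: one even node remains as a one-node tree, and the other nodes are
matched by tree edges and become idle. A reset preserves the invariants and the
number of trees.

\paragraph{Simultaneous steps.}
We show by induction over a phase that any two vertices of a tree are at
distance at most $\sigma+4\sigma t\le D$ after $t\le L$ iterations, and that the
steps of one iteration have the same effect as if executed one at a time.

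An ordinary step of a small tree reads and changes only data within distance
$3\sigma$ of the selected vertex. This includes Expand, Trim, and Transfer
applied to a node of a large tree. They change only that node, its incident
tree edges, and the status of $f_K$, and membership in ``another tree'' is
decided by inspecting the small tree. A finishing step involves only data
within distance $\sigma+D$ of the selected vertex. The selection rule makes
these regions disjoint, so each step remains the next step of its tree while
the others are executed.

The selection rule also ensures that a tree taking a step is not affected by
any other step of the iteration. A Grow step adds vertices within distance
$2\sigma$ of its tree. The trees produced by all Transfer steps into one tree
$T'$ consist of vertices of $T'$ and of small trees adjacent to $T'$. No other
step adds vertices to a tree. So every new tree lies within distance $2\sigma$
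of a single old tree, which completes the induction.

Each iteration and each reset can therefore be carried out by collecting the
data within distance $O(D)$. The number of $\congest$ rounds needed for this
depends only on $\Delta$ and $\gamma$.

\paragraph{Progress.}
Let $\kappa$ be the number of trees at the end of the algorithm. Fix a phase,
and let $X$ and $Y$ be its numbers of ordinary and finishing steps. At the start
of each iteration there are at least $\kappa-\gamma n/3$ small trees. Each has a
next step, which is executed with probability at least $1/(2a)$ if it is
ordinary and at least $1/(2a')$ if it is finishing. Hence
\[
 L\left(\E[\kappa]-\frac{\gamma n}{3}\right)\le2a\,\E[X]+2a'\,\E[Y].
\]
A finishing step ends a period for at most $a'$ vertices. Applying
\Cref{lem:steps} to the phase gives
$X\le(2\Delta+3)n+(2\Delta+2)a'Y$. By the choice of $L$,
\[
 \E[\kappa]\le\frac{\gamma n}{3}
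 +\frac{2a(2\Delta+3)}{L}\bigl(n+a'\,\E[Y]\bigr)
 \le\frac{2\gamma n}{3}+\frac{\gamma a'}{3}\,\E[Y].
\]
All $a'$ phases together contain at most $n$ finishing steps, so some phase has
$\E[Y]\le n/a'$. Thus $\E[\kappa]\le\gamma n$.

After the last reset, each tree is a single node. The construction of
\Cref{lem:extract} can then be performed inside each node, and
\Cref{lem:risky} bounds the remaining blocking pairs.
\end{proof}

\subsection{The Algorithm for Arbitrary Degrees}

We ignore isolated vertices. From now on, $d(v)$ and $r_v(e)$ always refer to
the input graph. Let $k$ be the least power of two with $k\ge18/\eps$, and set
\[
 R=k^2,\qquad \Delta=k^3R^k,\qquad \gamma=\frac{1}{kR^k}.
\]
The \emph{quantile} of an edge $e$ at its endpoint $v$ is
$q_v(e)=\lceil k\,r_v(e)/d(v)\rceil\in\{1,\dots,k\}$. Each quantile of $v$
contains at most $d(v)/k+1$ edges.

\paragraph{Step 1: Bands.}
Use $\log k$ shared bits to choose $J\in\{0,\dots,k-1\}$ uniformly. Let
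$c(v)=\lfloor\log_Rd(v)\rfloor$. A vertex with $c(v)\equiv J\pmod k$ is
\emph{dropped}. Every other vertex belongs to the \emph{band}
$b(v)=\lfloor(c(v)-J)/k\rfloor$. With $D_b=R^{\max\{0,J+kb\}}$, undropped
vertices satisfy
\begin{equation}
\label{eq:bands}
 D_{b(v)}\le d(v)<R^kD_{b(v)},
 \qquad\text{and}\qquad
 b(u)<b(v)\ \Longrightarrow\ d(u)<d(v)/R.
\end{equation}
The implication holds because $c(v)-c(u)\ge2$.

\paragraph{Step 2: Fallback partners.}
Form an auxiliary bipartite graph. Its left side has $k$ \emph{slots}
$(v,1),\dots,(v,k)$ for each undropped vertex $v$, and its right side has one
copy of each undropped vertex. Each edge $e=uv$ of $G$ with $b(u)<b(v)$ gives an
edge between the slot $(v,q_v(e))$ and the copy of $u$. Apply \Cref{lem:amm}
with $\rho=1/k$.

A vertex whose copy is matched is \emph{reserved}. A vertex that is neither
dropped nor reserved is \emph{active}. For active $v$, let $i(v)$ be the least
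index of a matched slot of $v$, and call the vertex matched to this slot the
\emph{fallback} of $v$. If $v$ has no matched slot, set $i(v)=k+1$.

\paragraph{Step 3: Sampling.}
Let $V_b$ be the set of active vertices in band $b$, and let $n_b=|V_b|$. Let
$E_b$ consist of the edges $e=uv$ inside $V_b$ with $q_u(e)<i(u)$ and
$q_v(e)<i(v)$. Sample each edge of $E_b$ independently with probability
$p_b=\min\{1,k^2/D_b\}$. A vertex with more than $\Delta$ sampled edges is
\emph{overloaded}. Let $H_b$ be the graph on $V_b$ formed by the sampled edges
with no overloaded endpoint.

\paragraph{Step 4: Matching.}
Run \Cref{lem:bounded} on all graphs $H_b$ in parallel, with the above $\Delta$
and $\gamma$, with $s=k$, and with weights $\omega(v)=d(v)$. Let $M_0$ be the
union of the matchings, and let $U$ be the union of all the sets $U_1$ and
$U_2$. Every active vertex that is unmatched in $M_0$ takes its fallback, if it
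has one. The result $M$ is a matching, since a reserved vertex is not active and
is matched to only one slot.

\subsection{Analysis of the Algorithm}

Let $Z$ be the set of vertices that are dropped, reserved, overloaded, or in
$U$. We will count all edges that meet $Z$ as blocking.

\begin{lemma}[Discarded vertices]
\label{lem:discarded}
$\E[d(Z)]\le10|E|/k$.
\end{lemma}

\begin{proof}
Each vertex is dropped with probability $1/k$, which contributes $2|E|/k$. By
\eqref{eq:bands}, the slots of $v$ reserve vertices of total degree at most
$k\,d(v)/R=d(v)/k$, which contributes at most $2|E|/k$.

A vertex of $V_b$ has at most $p_bR^kD_b\le k^2R^k$ sampled edges in
expectation. By Markov's inequality, it is overloaded with probability at most
$1/k$, which again contributes at most $2|E|/k$.

Finally, condition on Steps 1--3. By \Cref{lem:bounded} and \eqref{eq:bands},
\[
 \E[d(U\cap V_b)]\le\frac{d(V_b)}{k}+\gamma n_bR^kD_b\le\frac{2d(V_b)}{k}.
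\]
The sum over all bands is at most $4|E|/k$.
\end{proof}

The matching depends on the sample, so we need a sampling bound that holds for
an edge set chosen after the sample is seen.

\begin{lemma}[Sampling]
\label{lem:sampling}
Let $\mathcal F$ be a fixed nonempty family of subsets of a finite set, and let
$S$ contain each element independently with probability $p>0$. For every random
member $F^*$ of $\mathcal F$, possibly depending on $S$,
\[
 \E[|F^*|]\le\frac2p\bigl(\E[|F^*\cap S|]+\ln|\mathcal F|\bigr).
\]
\end{lemma}

\begin{proof}
For fixed $F$, we have
$\E[e^{-|F\cap S|}]=(1-p(1-e^{-1}))^{|F|}\le e^{-p|F|/2}$. By Jensen's
inequality,
\[
 \E\left[\frac{p|F^*|}{2}-|F^*\cap S|\right]
 \le\ln\sum_{F\in\mathcal F}\E\left[e^{p|F|/2-|F\cap S|}\right]
 \le\ln|\mathcal F|.\qedhere
\]
\end{proof}

\mainlocal*

\begin{proof}
For active $v$, let $j(v)$ be the quantile at $v$ of its edge in $M$, or $k+1$
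if it is unmatched. By construction, $j(v)\le i(v)$.

Consider a blocking pair $e=uv$ that avoids $Z$. Both endpoints are active,
$q_u(e)\le j(u)$, and $q_v(e)\le j(v)$. At most
$\sum_v(d(v)/k+1)\le2|E|/k+n$ edges have equality at some endpoint. Suppose from
now on that both inequalities are strict.

If the endpoints lie in different bands, say $b(u)<b(v)$, then the slot
$(v,q_v(e))$ is unmatched because $q_v(e)<i(v)$. The copy of $u$ is unmatched
because $u$ is not reserved. So $e$ corresponds to a residual edge in Step 2,
and there are at most $|E|/k$ such edges in expectation.

For the pairs inside a band $b$, condition on Steps 1 and 2. For each function
$\tau\colon V_b\to\{1,\dots,k+1\}$, define
\[
 F_\tau=\{e=uv\in E_b: q_u(e)<\tau(u)\text{ and }q_v(e)<\tau(v)\}.
\]
There are at most $(k+1)^{n_b}$ such sets. Let $\tau^*(v)=1$ for $v\in Z$, and
$\tau^*(v)=j(v)$ otherwise. All remaining blocking pairs in the band belong to
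$F_{\tau^*}$.

A sampled edge of $F_{\tau^*}$ avoids $Z$, so it lies in $H_b$ and avoids $U$.
Each of its endpoints is unmatched in $M_0$ or is matched there in a worse
quantile, so it blocks $M_0$. By \Cref{lem:bounded}, there are at most
$n_b\log k$ such edges. \Cref{lem:sampling} now gives
\[
 \E[|F_{\tau^*}|]\le\frac{2}{p_b}\,n_b\bigl(\log k+\ln(k+1)\bigr)
 \le5n_b\left(1+\frac{D_b}{k^2}\right)\log k.
\]
Since $\sum_bn_bD_b\le2|E|$ and $\log k\le k/2$, the sum over all bands is at
most $5n\log k+5|E|/k$.

Together with \Cref{lem:discarded}, these bounds give
\[
 \E[\bp(M)]\le\frac{(10+2+1+5)|E|}{k}+n+5n\log k\le\eps|E|+6n\log k.
\]

The only shared randomness is $J$, which takes $\log k=\log(1/\eps)+O(1)$ bits.
Steps 1 and 3 take $O(1)$ rounds. In Step 2, every vertex simulates its own
slots and copy, and every edge of $G$ carries at most one auxiliary edge, so
$O(\log k)$ rounds suffice. The time for Step 4 depends only on $\Delta$ and
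$\gamma$, and hence only on $\eps$. More precisely, $\Delta$ and $1/\gamma$ are
$2^{O(k\log k)}$, and the round complexity in \Cref{lem:bounded} is polynomial
in $a'$, which is triply exponential in $O(k\log k)$.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

Dropping bipartiteness costs $\Theta(n\log n)$ blocking pairs in the worst case.
For fixed $\eps$, once the average degree exceeds the existence threshold by a
constant factor, an expected $\eps$-fraction of blocking pairs can be achieved
in constant rounds with a few shared bits. Two questions remain.

\paragraph{Can the round complexity be polynomial in $1/\eps$?}
One exponential in our bound comes from the range of degrees within a band, and
two come from the scheduling in \Cref{lem:bounded}. We know of no reason for any
of them to be necessary.

\paragraph{What is the right constant?}
The largest number of unavoidable blocking pairs lies between $cn\log n$, for a
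small $c>0$, and $n\log n$. We have not tried to optimize either constant, and
we do not know whether the ratio to $n\log n$ converges.

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI system. The proofs
have not been independently checked.

\appendix

\section{Lower Bound}
\label{sec:lower}

The instance consists of recursively nested preference triangles. We do not
claim the nesting itself as new. What matters is the order of the lists, which
makes the agent left over from a group attractive to a third of that group.

The agents are the vectors in $\mathbb Z_3^h$. For $0\le j\le h$, a
\emph{$j$-block} is a set of $3^j$ agents that agree in the coordinates
$j+1,\dots,h$. The \emph{level} of a pair $u\ne v$ is the largest $j$ with
$u_j\ne v_j$. We say that $u$ \emph{admires} $v$ if $v_j=u_j+1$ in this
coordinate. In each pair, exactly one agent admires the other.

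Each agent first lists the agents that it admires, in decreasing order of level.
It then lists all other agents, in increasing order of level. Remaining ties are
broken arbitrarily.

Fix a matching $M$. An agent is \emph{low} if it is unmatched or does not admire
its partner. The \emph{reach} of a low agent is $h$ if it is unmatched, and
otherwise is one less than the level of its matched pair. A low agent of reach
$j$ prefers every other member of its $j$-block to its outcome in $M$. We give
such an agent \emph{weight} $3^j$. Let $W$ be the total weight of the low
agents, and let $S_j$ be the number of low agents of reach at least $j$. Summing
a geometric series for each agent gives
\begin{equation}
\label{eq:weight}
 \sum_{j=0}^h3^jS_j\le\frac32W.
\end{equation}

\begin{lemma}[Total weight]
\label{lem:weight}
$W\ge nh/3$.
\end{lemma}

\begin{proof}
Every $j$-block has odd size, so it contains an agent that is not matched inside
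the block. Either this agent or its partner is low with reach at least $j$. A
low agent arises in this way from at most two $j$-blocks. Hence
$S_j\ge3^{h-j}/2$, and \eqref{eq:weight} gives $W\ge n(h+1)/3$.
\end{proof}

A low agent of reach $j\ge3$ is \emph{quiet} if it belongs to fewer than
$3^{j-3}$ blocking pairs.

\begin{lemma}[Quiet agents]
\label{lem:quiet}
The quiet agents have total weight at most $9W/16$.
\end{lemma}

\begin{proof}
Fix $j\ge3$, and let $B$ be a $(j-1)$-block containing a quiet agent $v$ of reach
$j$. Any other low agent of reach $j$ in $B$ forms a blocking pair with $v$. So
$B$ contains at most $3^{j-3}$ low agents of reach $j$.

Let $A$ be the $(j-1)$-block, in the same $j$-block as $B$, whose members admire
those of $B$. The agent $v$ prefers every $u\in A$ to its outcome. Thus $uv$
blocks unless $u$ is matched, at level at least $j$, to an agent that it
admires. In that case, the partner of $u$ is low with reach at least $j-1$.
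Since $v$ is quiet, at least $3^{j-1}-3^{j-3}=8\cdot3^{j-3}$ members of $A$ have
such partners.

Different blocks $B$ give different blocks $A$, and hence disjoint sets of
partners. The number of quiet agents of reach $j$ is therefore at most
$S_{j-1}/8$. By \eqref{eq:weight}, the total weight of the quiet agents is at
most
\[
 \sum_{j=3}^h\frac{3^jS_{j-1}}{8}\le\frac38\cdot\frac32W=\frac{9W}{16}.\qedhere
\]
\end{proof}

\mainlower*

\begin{proof}
The low agents of reach at most two have total weight at most $9n$. By
\Cref{lem:quiet}, the low agents of reach at least three that are not quiet have
total weight at least $7W/16-9n$. The number of blocking pairs containing such
an agent is at least $1/27$ of its weight. Each pair is counted at most twice,
so \Cref{lem:weight} gives
\[
 \bp(M)\ge\frac1{54}\left(\frac{7nh}{48}-9n\right)\ge\frac{nh}{400}-\frac n6.
 \qedhere
\]
\end{proof}

\end{document}
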